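# A Short Proof of the Unconstrained Reformulation of Generalized Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Peng and Yuan showed that, for a parameter $\alpha>1$, the implicit Lagrangian of a complementarity problem over a closed convex cone is nonnegative and vanishes exactly at the solutions. We prove this from one formula, which writes the function as the minimum of a sum of nonnegative terms. The sign and both directions of the equivalence can be read from that formula. No gap function, residual estimate or fixed point characterization is needed. We also reprove their local result: under their nondegeneracy and rank conditions, a solution is a strict local minimizer. Here the mapping need only be differentiable once, at the solution.

## 1. Introduction

Complementarity problems express optimality and equilibrium conditions. In the standard problem one is given $F:R^n\to R^n$ and looks for $x$ with

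$$x\ge 0,\qquad F(x)\ge 0,\qquad \langle F(x),x\rangle=0. \tag{1.1}$$

Now let $X\subset R^n$ be a nonempty closed convex cone, with dual cone $X^*=\{y:\langle y,x\rangle\ge0\ \ \forall x\in X\}$. The *generalized complementarity problem* (GCP) [2] asks for $x$ with

$$x\in X,\qquad F(x)\in X^*,\qquad \langle F(x),x\rangle=0. \tag{1.2}$$

Mangasarian and Solodov [4] turned (1.1) into an unconstrained minimization problem by means of their *implicit Lagrangian* $M(x,\alpha)$. Peng and Yuan [8] extended this function to (1.2). Their main result, Theorem 3.1 of [8] with the inequality (3.3) preceding it, states that for $\alpha>1$ the function is nonnegative and its zeros are the solutions of (1.2).

The proof in [8] writes $M$ as a difference of two of Fukushima's regularized gap functions [1] and bounds this difference below by a squared projection residual. The difference, now called the D-gap function, was studied for variational inequalities by Peng [7] and by Yamashita, Taji and Fukushima [13], who bounded it on both sides by squared residuals. Two-sided bounds for the implicit Lagrangian are due to Luo, Mangasarian, Ren and Solodov [3] for the orthant and to Tseng, Yamashita and Fukushima [12] for cones; see also [11]. The shortest proofs known to us follow this route. They estimate $M$ by a residual and then identify the zeros of the residual with the solutions.

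The purpose of this note is to replace these steps by an identity. In the Euclidean metric it reads

$$M(x,\alpha)=\min_{u\in X,\ v\in X^*}\Big\{\langle u,v\rangle+Q_\alpha\big(x-u,\ F(x)-v\big)\Big\}, \tag{1.3}$$

where $Q_\alpha$ is a quadratic form that is positive definite for $\alpha>1$. Since $\langle u,v\rangle\ge0$, the theorem follows at once.

The ingredients are known. We use Moreau's decomposition [5] and the slack variable form of an augmented Lagrangian, as in Rockafellar [9]. The right side of (1.3) is an instance of the forward-backward envelope of Patrinos and Bemporad [6]. Our use of it is the argument by which Themelis, Stella and Patrinos [10] show that this envelope preserves minimizers. Our contribution is to recognize the implicit Lagrangian as such an envelope, which we have not seen done elsewhere. No result of these papers is assumed below.

Section 2 defines $M$ and derives the identity. Section 3 proves the main theorem and then the local theorem of [8]. Section 4 compares the proof with the earlier ones.

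## 2. Preliminaries

Throughout, $X$ is a nonempty closed convex cone, not necessarily solid, and $F:R^n\to R^n$ is arbitrary unless stated otherwise. The norm is Euclidean, and $P_\Omega$ is the nearest point map onto a closed convex set $\Omega$.

As in [8], we allow a metric $G=C^TC$, where $C$ is any nonsingular matrix. Put

$$K=CX,\qquad a=Cx,\qquad b=C^{-T}F(x). \tag{2.1}$$

Then $K$ is a closed convex cone, $K^*=C^{-T}X^*$ and $\langle a,b\rangle=\langle F(x),x\rangle$. Call a pair $(p,q)$ *complementary* if $p\in K$, $q\in K^*$ and $\langle p,q\rangle=0$. Thus $x$ solves (1.2) if and only if $(a,b)$ is complementary.

For $\alpha>0$, the implicit Lagrangian [8, (2.8)] is

$$M(x,\alpha)=\langle a,b\rangle+\frac1{2\alpha}\Big(\|P_K(a-\alpha b)\|^2-\|a\|^2+\|P_{K^*}(b-\alpha a)\|^2-\|b\|^2\Big). \tag{2.2}$$

The only geometric fact we need is Moreau's decomposition. We include its proof.

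**Lemma 2.1.** *Every $z\in R^n$ can be written as $z=p-q$ with $(p,q)$ complementary. For any such pair, $p=P_K(z)$ and $q=P_{K^*}(-z)$. Moreover, for all $z$,*

$$\|P_K(z)\|=\min_{v\in K^*}\|z+v\|,\qquad \|P_{K^*}(z)\|=\min_{u\in K}\|z+u\|. \tag{2.3}$$

*Proof.* Let $p=P_K(z)$ and $q=p-z$. Then $\langle q,w-p\rangle\ge0$ for all $w\in K$. The choices $w=0$ and $w=2p$ give $\langle p,q\rangle=0$, and hence $q\in K^*$.

If $z=p-q$ with $(p,q)$ complementary, then for $u\in K$ and $v\in K^*$,

$$\|u-z\|^2=\|q\|^2+2\langle u,q\rangle+\|u-p\|^2,\qquad \|v+z\|^2=\|p\|^2+2\langle p,v\rangle+\|v-q\|^2.$$

So the minima are $\|q\|^2$ and $\|p\|^2$, attained only at $u=p$ and $v=q$. This identifies the projections. It also gives the first formula of (2.3) for $z$ and the second for $-z$. ∎

Define the quadratic form

$$Q_\alpha(d,e)=\frac\alpha2\big(\|d\|^2+\|e\|^2\big)-\langle d,e\rangle=\frac{\alpha-1}2\big(\|d\|^2+\|e\|^2\big)+\frac12\|d-e\|^2. \tag{2.4}$$

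**Lemma 2.2.** *For all $x\in R^n$ and $\alpha>0$,*

$$M(x,\alpha)=\min_{u\in K,\ v\in K^*}\Big\{\langle u,v\rangle+Q_\alpha(a-u,\ b-v)\Big\}, \tag{2.5}$$

*and the minimum is attained.*

*Proof.* Apply (2.3), writing the variables as $\alpha v$ and $\alpha u$, and expand the squares:

$$\frac1{2\alpha}\Big(\|P_K(a-\alpha b)\|^2-\|a\|^2\Big)=\min_{v\in K^*}\Big\{\frac\alpha2\|b-v\|^2-\langle a,b-v\rangle\Big\},$$

$$\frac1{2\alpha}\Big(\|P_{K^*}(b-\alpha a)\|^2-\|b\|^2\Big)=\min_{u\in K}\Big\{\frac\alpha2\|a-u\|^2-\langle a-u,b\rangle\Big\}.$$

Both minima are attained. Add them to $\langle a,b\rangle$ and use

$$\langle a,b\rangle-\langle a,b-v\rangle-\langle a-u,b\rangle=\langle u,v\rangle-\langle a-u,b-v\rangle.\qquad ∎$$

## 3. Unconstrained reformulation of the GCP

**Theorem 3.1** (Peng and Yuan [8]). *Let $X$ be a nonempty closed convex cone and let $\alpha>1$. Then $M(x,\alpha)\ge0$ for all $x\in R^n$, and $M(x,\alpha)=0$ if and only if $x$ solves (1.2).*

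*Proof.* In (2.5) we have $\langle u,v\rangle\ge0$, and $Q_\alpha$ is positive definite by (2.4). So the minimum is nonnegative. It is zero exactly when some $u\in K$ and $v\in K^*$ satisfy $\langle u,v\rangle=0$, $u=a$ and $v=b$. This says that $(a,b)$ is complementary. ∎

The theorem is stated in [8] for a second expression of $M$, numbered (2.15) there. It defines the same function. Indeed, Lemma 2.1 gives $\|P_{K^*}(-z)\|^2=\|z\|^2-\|P_K(z)\|^2$, and with $z=\alpha a-b$ this turns (2.2) into that expression:

$$M(x,\alpha)=\frac1{2\alpha}\Big(\|P_K(a-\alpha b)\|^2-\|P_K(\alpha a-b)\|^2+(\alpha^2-1)\|a\|^2\Big). \tag{3.1}$$

As noted in [8], the remaining values of $\alpha$ need no further work. Since $P_K$ is positively homogeneous, (3.1) gives $M(x,1/\alpha)=-M(x,\alpha)$, and in particular $M(x,1)=0$.

We turn to the behaviour of $M$ near a solution $x^*$. Let

$$N=\{d:\ x^*+td\in X\text{ for all sufficiently small }|t|\}.$$

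Because $X$ is a convex cone, $N$ is a subspace containing $x^*$. Following [8], we call $x^*$ *nondegenerate* if it satisfies the following condition.

**Assumption 1.** $F(x^*)$ is an interior point of $X^*\cap N^\perp$ relative to $N^\perp$.

In [8] this condition is phrased with the dual, within $N^\perp$, of the cone $P_{N^\perp}(X)$. That dual is $X^*\cap N^\perp$, because $\langle w,P_{N^\perp}(x)\rangle=\langle w,x\rangle$ for $w\in N^\perp$.

Let $A$ be the orthogonal projector onto $L=CN$, and let $B=I-A$. The next lemma rests on the observation, made in [8, (3.31)], that the projection is locally linear. We derive this from Lemma 2.1 and use it to evaluate $M$ itself, without differentiating.

**Lemma 3.1.** *Let $x^*$ be a nondegenerate solution of (1.2), let $F$ be continuous at $x^*$, and fix $\alpha>0$. Then for all $x$ near $x^*$,*

$$M(x,\alpha)=\frac{\alpha^2-1}{2\alpha}\Big(\|AC^{-T}F(x)\|^2+\|BCx\|^2\Big). \tag{3.2}$$

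*Proof.* Put $a^*=Cx^*$ and $b^*=C^{-T}F(x^*)$. For a basis $\{e_i\}$ of $L$ and small $\epsilon>0$, the cone $K$ contains the points $a^*\pm\epsilon e_i$ and their convex hull. So $a^*$ is interior to $K\cap L$ relative to $L$. Since $L^\perp=C^{-T}N^\perp$, Assumption 1 says that $b^*$ is interior to $K^*\cap L^\perp$ relative to $L^\perp$. Positive multiples of $a^*$ and $b^*$ have the same properties.

Therefore, if $s,t>0$ and $z$ is near $sa^*-tb^*$, the pair $(Az,-Bz)$ is complementary. Apply Lemma 2.1 to $z=a-\alpha b$ and to $z=\alpha a-b$. For $x$ near $x^*$ we obtain

$$P_K(a-\alpha b)=A(a-\alpha b),\qquad P_{K^*}(b-\alpha a)=B(b-\alpha a).$$

Substitute these into (2.2) and split each term along $L\oplus L^\perp$. The contribution of $L$ to $2\alpha M$ is

$$2\alpha\langle Aa,Ab\rangle+\|Aa-\alpha Ab\|^2-\|Aa\|^2-\|Ab\|^2=(\alpha^2-1)\|Ab\|^2.$$

By symmetry, the contribution of $L^\perp$ is $(\alpha^2-1)\|Ba\|^2$. ∎

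The following result is Theorem 3.2 of [8], where $F$ is assumed twice differentiable at $x^*$.

**Theorem 3.2.** *Let $x^*$ be a nondegenerate solution of (1.2), and let $F$ be differentiable at $x^*$ with Jacobian $J$. Suppose that the $n\times2n$ matrix*

$$W=\big[\,J^TC^{-1}A,\ \ C^T(I-A)\,\big]$$

*has rank $n$. Then $x^*$ is a strict local minimizer of $M(\cdot,\alpha)$ for every $\alpha>1$.*

*Proof.* The map $x\mapsto(AC^{-T}F(x),\,BCx)$ vanishes at $x^*$ and has Jacobian $W^T$ there. By (3.2),

$$M(x^*+h,\alpha)=\frac{\alpha^2-1}{2\alpha}\|W^Th\|^2+o(\|h\|^2).$$

Since $W^T$ is injective, the right side is positive for small $h\neq0$, while $M(x^*,\alpha)=0$. ∎

## 4. Concluding remarks

The proof of Theorem 3.1 consists of the classical formula (2.3), the expansion of two squares, and the positivity of $Q_\alpha$. For comparison, the D-gap argument [7, 8, 13] runs as follows in our notation. One first expresses $M$ as a difference of two regularized gap functions. Inserting the maximizer of each into the other then gives, for $\alpha>1$,

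$$\frac{\alpha^2-1}{2\alpha}\|a-P_K(a-b/\alpha)\|^2\ \le\ M(x,\alpha)\ \le\ \frac{\alpha^2-1}{2\alpha}\|a-P_K(a-\alpha b)\|^2.$$

Finally, one shows that each residual vanishes exactly at the solutions. The route through [12] likewise needs a lower bound, a converse, and this last step.

Formula (2.5) removes the comparison points, the bounds and the residuals. It does so because $M$ appears as a single minimum of nonnegative terms, whose variables $u$ and $v$ already carry the conditions of (1.2). The earlier arguments yield error bounds, and the D-gap argument covers general closed convex sets. Our proof is specific to cones and does not replace them for those purposes.

The formula also explains the threshold $\alpha=1$. The expression minimized in (2.5) is the linearization of $\langle u,v\rangle$ at $(a,b)$ plus $\frac\alpha2\|(u,v)-(a,b)\|^2$. Its minimum over $K\times K^*$ is, by definition, the forward-backward envelope with step $1/\alpha$ [6, 10]. The gradient of $(u,v)\mapsto\langle u,v\rangle$ has Lipschitz constant $1$, so $\alpha>1$ is the usual step size condition for that envelope.
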